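# Restoring Positivity to a Matrix Product Operator Can Require Stretched-Exponential Bond Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomography and simulation with matrix product operators (MPOs) often return Hermitian operators that are close to quantum states but have negative eigenvalues. Can such an operator always be replaced by a nearby positive semidefinite (PSD) MPO of comparable bond dimension? We show that it cannot.

For every fixed $0<\epsilon\le 1/2$ and all large $n$, we construct an explicit Hermitian MPO on an open chain of $n$ qubits that has bond dimension at most $22$ and lies within $\epsilon$ of a state $\rho^\star$ in trace norm. Yet every state of bond dimension at most $\exp(c_\epsilon n^{1/4})$ has trace distance at least $1-\epsilon$ from $\rho^\star$. The bound applies to all PSD MPOs, whether or not they are locally purified. With smaller exponents, it holds for stretched-exponentially small $\epsilon$ and for relative Frobenius error. Matching the Frobenius error of the exact projection onto physical states within a constant factor can require bond dimension $2^{\Omega(n)}$.

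Conversely, for inputs of constant bond dimension and fixed trace-norm accuracy, bond dimension $\exp(O(\sqrt n\log^2 n))$ always suffices. The worst-case cost of positivity in trace norm is therefore stretched-exponential, although the exponent between $1/4$ and $1/2$ remains open. Our examples are not translation invariant.

## I. Introduction

Matrix product operators are the standard compact description of mixed states in one dimension [1, 2], and they reduce the number of parameters in quantum state tomography (QST) from exponential to polynomial. The format does not enforce positivity, however. Truncating a bond or fitting noisy data usually creates negative eigenvalues.

The projected classical shadow (PCS) method of Qin, Lukens, Kirby and Zhu [3] meets this difficulty directly. It compresses a classical shadow [4] to an MPO by tensor-train singular value decomposition (TT-SVD) [5], and then projects the result onto the set of physical states. The second step does not preserve the bond dimension. Those authors suggest that the change is slight, and they point out that no known method enforces both constraints together. Their later work [6] avoids the second step by fitting factorized states $FF^\dagger$, in the spirit of locally purified simulation methods [1, 7]. Both approaches raise the same question: *if a state is well approximated by a small MPO, is it also well approximated by a small MPO that is itself a state?*

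Earlier results on positivity concern other questions.

- Kliesch, Gross and Eisert [8] proved that testing positivity of an MPO is NP-hard, and called for settings in which near-positivity can be guaranteed. Hardness of testing does not exclude the existence of a nearby PSD MPO.
- De las Cuevas and coauthors [9, 10] proved that a PSD MPO need not have a small *exact* local purification. Their examples are already PSD MPOs, so they need no repair.
- De las Cuevas, Klingler and Netzer [11] showed that several exact separations disappear under approximation in Schatten $p$-norms, for a range of $p>1$. Their trace-norm bounds depend on the dimension.
- Guth Jarkovský et al. [12] gave conditions under which a state has an efficient MPO approximation in trace norm.

To our knowledge, no superpolynomial cost of positivity itself has been established at constant error.

In this paper we answer the question in the negative. We construct a state that is $\epsilon$-close to an MPO of bond dimension $22$, but is almost perfectly distinguishable from every state of bond dimension at most $\exp(c_\epsilon n^{1/4})$. No estimator with a physical MPO output of that size can describe this state, regardless of the number of copies or the running time. We also show that the final projection of PCS can raise the bond dimension from a constant to $2^{\Omega(n)}$, as can every constant-factor approximation of it. We complement these worst-case results with a general stretched-exponential upper bound in trace norm. For diagonal inputs of constant bond dimension the cost is only polynomial, so the obstruction is a quantum one.

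The lower bound combines a Feynman clock [13] with Lindsey's bound for the inner-product matrix [14]. Its test operator is analogous to the pseudo-densities used by Lee, Raghavendra and Steurer [15] to bound PSD rank. The upper bound uses Auerbach bases, which were applied to trace-norm MPO approximation in Ref. [12], and an inequality of Ricard [16].

*Notation:* We write $\|X\|$, $\|X\|_1$ and $\|X\|_F$ for the spectral, trace and Frobenius norms. A Hermitian operator decomposes as $X=X_+-X_-$ with $|X|=X_++X_-$. A state is a PSD operator of unit trace. The fidelity is $\mathcal F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The symbols $c,c_1,C,C_0$ denote positive universal constants.

## II. Matrix Product Operators and Positivity

*Bond dimension:* The operator Schmidt rank of $X$ across a cut of the chain is the least number of terms in a decomposition $X=\sum_l P_l\otimes Q_l$. Let $\operatorname{bd}(X)$ be the largest such rank over the $n-1$ cuts. This is the smallest bond dimension of an open-boundary MPO for $X$ [5], and it never exceeds $2^n$. A linear map applied to one side of a cut cannot increase the rank across that cut.

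*Physical MPOs:* Define
$$
\mathbb X_\chi=\{\sigma:\ \sigma\succeq0,\ \operatorname{tr}\sigma=1,\ \operatorname{bd}(\sigma)\le\chi\}.
$$
Our lower bounds hold against this entire set, which contains:

1. locally purified states and factorized states $FF^\dagger$ whose factor has bond dimension at most $\sqrt\chi$;
2. mixtures of $K$ matrix product states of bond dimension $d$, when $Kd^2\le\chi$;
3. states emitted site by site by a device with $\mu$ qubits of memory, when $4^\mu\le\chi$;
4. MPOs of bond dimension $\chi$ that are states without any local certificate of positivity.

*Repairing an MPO:* Given a Hermitian $H$ of small bond dimension that is close to a state $\rho^\star$, we ask how large $\chi$ must be before $\mathbb X_\chi$ contains a good approximation of $\rho^\star$. We measure errors in trace norm, or in Frobenius norm relative to $\|\rho^\star\|_F$. A fixed absolute Frobenius tolerance, as used in Refs. [3, 11], is uninformative for our examples because their purity is very small.

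## III. The Cost of Restoring Positivity

### Trace-norm error

Our main result is the following.

**Theorem 1.** *Let $0<\epsilon\le1/2$, and suppose that $\ell=\ln(1/\epsilon)$ satisfies $\ell\le cn^{1/7}$. There are an $n$-qubit state $\rho^\star$ and a unit-trace Hermitian $H$ with*
$$
\operatorname{bd}(H)\le22,\qquad \|H-\rho^\star\|_1\le\epsilon,
$$
*such that every $\sigma\in\mathbb X_\chi$ with $\chi\le\exp\big(c(n/\ell^3)^{1/4}\big)$ satisfies*
$$
\mathcal F(\rho^\star,\sigma)\le\epsilon,\qquad \tfrac12\|\sigma-\rho^\star\|_1\ge1-\epsilon .
$$

The proof is given in Appendix B. For fixed $\epsilon$, the required bond dimension is $\exp(\Omega(n^{1/4}))$. The dependence on $\epsilon$ is weak: negative eigenvalues of total weight $\exp(-\Omega(n^{1/7}))$ can already force bond dimension $\exp(\Omega(n^{1/7}))$. A very small negativity is therefore no evidence that a physical MPO lies nearby.

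### Frobenius-norm error

The same obstruction holds in the norm that TT-SVD controls.

**Theorem 2.** *Let $0<\epsilon\le1/2$, and suppose that $\ell=\ln(n/\epsilon)$ satisfies $\ell\le cn^{1/9}$. There are an $n$-qubit state $\rho^\star$ and a unit-trace Hermitian $H$ with*
$$
\operatorname{bd}(H)\le22,\qquad\|H-\rho^\star\|_1\le\epsilon,\qquad\|H-\rho^\star\|_F\le\epsilon\|\rho^\star\|_F,
$$
*such that every $\sigma\succeq0$ with $\operatorname{bd}(\sigma)\le\exp\big(c(n/\ell^3)^{1/6}\big)$ satisfies*
$$
\|\sigma-\rho^\star\|_F\ge(1-\epsilon)\|\rho^\star\|_F .
$$

Thus no small PSD MPO is appreciably closer to $\rho^\star$ than the zero operator is.

Let $\mathcal P_{\rm simplex}$ denote the Frobenius projection onto the set of all states, which is the final step of PCS. One might hope to preserve the MPO structure by performing this step only approximately.

**Theorem 3.** *Let $\alpha\ge1$ satisfy $\ln(2\alpha)\le c\sqrt n$. There is a unit-trace Hermitian $H$ on $n$ qubits with $\operatorname{bd}(H)\le22$ such that every $\sigma\succeq0$ with*
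$$
\|\sigma-H\|_F\le\sqrt\alpha\,\|\mathcal P_{\rm simplex}(H)-H\|_F
$$
*has $\operatorname{bd}(\sigma)\ge\exp\big(cn/\ln(2\alpha)\big)$.*

For constant $\alpha$, this is optimal up to the constant in the exponent. The theorem concerns worst-case inputs to the projection and makes no claim about typical shadow data. Theorems 2 and 3 are also proved in Appendix B.

### General upper bounds

At fixed trace-norm accuracy and constant input bond dimension, the cost is never fully exponential.

**Theorem 4.** *Let $H$ be Hermitian with $\operatorname{bd}(H)\le D$, and let $\|H-\rho^\star\|_1\le\epsilon\le1/2$ for an $n$-qubit state $\rho^\star$. For every $\zeta\in(0,1)$ there is an operator $F$ such that $FF^\dagger$ is a state,*
$$
\|FF^\dagger-\rho^\star\|_1\le4\epsilon+\zeta,\qquad
\ln\operatorname{bd}(F)\le C\,\frac{D\sqrt n}{\zeta}\,\ln^2\frac{2nD}{\zeta}.
$$
*If $H$ is diagonal in the computational basis, then a diagonal state of bond dimension at most $(3n/\zeta)^D$ achieves the same error.*

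The proof is given in Appendix C. It establishes existence, and we make no claim about running time. Table I collects the bounds.

**Table I.** Worst-case bond dimension of a PSD repair, for input bond dimension $22$. In the first three rows, the input error is $0.01$ and the permitted output error is $0.1$.

| Criterion | Lower bound | Upper bound |
|---|---|---|
| Trace norm | $\exp(\Omega(n^{1/4}))$ | $\exp(O(n^{1/2}\log^2n))$ |
| Trace norm, diagonal input | none claimed | $n^{O(1)}$ |
| Relative Frobenius norm | $\exp(\Omega(n^{1/6}/\sqrt{\log n}))$ | $2^n$ |
| Constant-factor approximation of $\mathcal P_{\rm simplex}$ | $2^{\Omega(n)}$ | $2^n$ |

## IV. Explicit Construction

All three lower bounds come from one block of qubits, split into a left register $A$ and a right register $B$. Fix integers $r$ and $k$ with $64\le r\le k/64$, and set
$$
\delta=r/k,\qquad \beta=2e^{-r/8}.
$$

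*The graph:* Take $r$ cycles $\Gamma_1,\dots,\Gamma_r$ of length $k$ that share one vertex $o$. The other vertices are $(i,j)$ for $1\le i\le r$ and $1\le j<k$, and we identify $(i,0)=(i,k)=o$. The edge $e=[i,j]$, for $1\le j\le k$, runs from $e^-=(i,j-1)$ to $e^+=(i,j)$. We call $j$ its *column*. There are $rk$ edges, and the vertex set $V$ has $|V|\le rk$.

*The registers:* Register $A$ has one qubit for each vertex and one for each edge. Let $|p\rangle$ be the state of the vertex qubits in which qubit $p$ equals $1$ and all others equal $0$.

The qubits of $A$ are ordered cycle by cycle. Within cycle $i$ the order is $[i,1],(i,1),[i,2],\dots,(i,k-1),[i,k]$. The qubit of $o$ comes last.

Register $B$ has $k$ qubits. Let $R|y_1y_2\cdots y_k\rangle=|y_2\cdots y_ky_1\rangle$ be the cyclic shift, and let $Z_1$ be the Pauli $Z$ operator on the first qubit of $B$. The whole block has at most $3rk$ qubits.

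*The operator:* For $a\in\{0,1\}$, put
$$
J_a=\sum_e|e^+\rangle\langle e^-|\otimes|a\rangle\langle a|_e,\qquad J=J_0\otimes R+J_1\otimes RZ_1,
$$
where $|a\rangle\langle a|_e$ acts on the qubit of edge $e$. Define
$$
G=\sum_{p\in V}\deg(p)\,|p\rangle\langle p|-\delta|o\rangle\langle o|-J-J^\dagger,\qquad
h=\frac{G}{\operatorname{tr}G},\qquad \varrho=\frac{G_+}{\operatorname{tr}G_+}. \tag{1}
$$
Identity factors are omitted.

*The sectors:* For $x\in\{0,1\}^{rk}$ and $y\in\{0,1\}^k$, consider the vectors
$$
|p;x,y\rangle=|p\rangle|x\rangle\otimes R^{j(p)}|y\rangle,\qquad p\in V,
$$
where $j(p)$ is the second coordinate of $p$ and $j(o)=0$. Their span, for fixed $(x,y)$, is invariant under $G$. We call it a *sector*. In this sector, $G$ acts as
$$
G_{xy}=\nabla^\dagger\nabla-\delta|o\rangle\langle o|,\qquad
(\nabla f)_e=f(e^+)-s_ef(e^-),\qquad s_{[i,j]}=(-1)^{x_{[i,j]}y_j}. \tag{2}
$$
So $G_{xy}$ is a signed graph Laplacian with a weak attractive potential at $o$.

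*The mechanism:* The sign around each cycle is an inner product modulo $2$ between data in $A$ and data in $B$. In almost all sectors, enough cycles have sign $-1$ to make $G_{xy}$ PSD. In the rare sectors where every cycle has sign $+1$, it is not. An operator of small Schmidt rank cannot correlate with these inner products. To be PSD in the rare sectors, it must therefore deviate from $G$ in the typical ones as well.

**Proposition 1.** *The operators in Eq. (1) have the following properties.*

*(a) $\operatorname{bd}(h)\le22$, and*
$$
\|h-\varrho\|_1\le\frac{6\beta}{rk^3},\qquad\|h-\varrho\|_F\le6\sqrt{\frac{\beta}{rk^5}}\;\|\varrho\|_F .
$$

*(b) If $\sigma\succeq0$ has operator Schmidt rank at most $2^{k/64}$ across $A|B$, then*
$$
\|\sigma-\varrho\|_F^2\ge\frac{\|\varrho\|_F^2}{112\,rk^5}.
$$

*(c) If in addition $\operatorname{tr}\sigma=1$, then $\mathcal F(\varrho,\sigma)\le1-10^{-7}/(rk^3)$.*

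The proof is given in Appendix A. The errors in (a) are smaller than those in (b) and (c) by a factor exponential in $r$. Placing many blocks side by side amplifies the larger errors without raising the bond dimension, while the smaller errors remain negligible.

## V. Conclusion

Being close to a small MPO and being close to a small physical MPO are different properties of a quantum state. At fixed trace-norm accuracy and for inputs of constant bond dimension, the worst-case cost of passing from the first to the second lies between $\exp(\Omega(n^{1/4}))$ and $\exp(O(n^{1/2}\log^2n))$. A general guarantee for structured QST must therefore assume closeness to a physical MPO from the outset, allow an output that is not PSD, or allow an output that is not a small MPO.

We have not determined the exact exponent. Translation-invariant examples, and a nontrivial upper bound in relative Frobenius norm, also remain open.

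## Appendix A: Proof of Proposition 1

Let $\mathcal H_A$ be the span of the vectors $|p\rangle|x\rangle$, and let $\mathcal H_B$ be the space of register $B$. Denote their dimensions by $N_A$ and $N_B$. There are $M=2^{rk+k}$ sectors. They decompose $\mathcal H_A\otimes\mathcal H_B$ orthogonally, and $G$ vanishes outside this space. Put $N=N_AN_B=M|V|$.

For an edge set $E$, write $s(E)=\prod_{e\in E}s_e$.

### 1. Bond dimension

Each term of $J_a$ is a product operator. Away from the qubits $e^-,e,e^+$, it agrees with a fixed background: $|0\rangle\langle0|$ on vertex qubits and the identity on edge qubits.

Fix a cut inside $A$, so that $o$ lies on the right. Sort the terms by the position of their qubits $e^-,e,e^+$:

1. all three lie on the left;
2. all three lie on the right;
3. $e^-=o$ and the other two lie on the left;
4. $e^+=o$ and the other two lie on the left;
5. the cut separates two of them that are different from $o$.

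In each of the first four groups, all terms share one tensor factor. The fifth group has at most one term. Hence $J_a$ has rank at most $5$ across the cut. The diagonal part of $G$ has rank at most $2$, so $G$ has rank at most $2+4\cdot5=22$.

Across $A|B$, the rank is at most $5$. Across a cut inside $B$, the operators $R$ and $RZ_1$ have rank at most $4$, so $G$ has rank at most $17$.

### 2. The negative part

Let $\mathcal E_i=\sum_{e\in\Gamma_i}|(\nabla f)_e|^2$. Telescoping around $\Gamma_i$ expresses $(s(\Gamma_i)-1)f(o)$ as a signed sum of the $k$ numbers $(\nabla f)_e$. If $s(\Gamma_i)=-1$, the Cauchy–Schwarz inequality gives $\mathcal E_i\ge4|f(o)|^2/k$. Consequently $G_{xy}\succeq0$ whenever at least $r/4$ cycles have sign $-1$.

For $y\ne0$ and uniformly random $x$, the cycle signs are independent and uniform. By Hoeffding's inequality, the fraction of sectors that are not PSD is at most $e^{-r/8}+2^{-k}\le\beta$.

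Next, for each vertex $p\ne o$ of $\Gamma_i$, telescoping along the shorter arc gives $|f(o)|^2\le2|f(p)|^2+k\mathcal E_i$. Averaging over $p$ and summing over $i$ yields
$$
\delta|f(o)|^2\le\|\nabla f\|^2+\frac{2\|f\|^2}{k(k-1)}.
$$
Thus $G_{xy}\succeq-3k^{-2}I$. Being a rank-one perturbation of a PSD matrix, $G_{xy}$ has at most one negative eigenvalue. Therefore
$$
\operatorname{tr}G_-\le3M\beta k^{-2},\qquad\|G_-\|_F\le3\sqrt{M\beta}\,k^{-2}. \tag{A1}
$$

We also have $\operatorname{tr}G_{xy}=2rk-\delta$, $\|\nabla^\dagger\nabla\|\le4r$ and $\|G_{xy}\|_F^2\le4r^2+6rk$. Hence
$$
N\le Mrk\le\operatorname{tr}G\le\operatorname{tr}G_+\le2Mrk,\qquad
\varrho\preceq\frac{4r}{N}I,\qquad\|G_+\|_F^2\le7Mrk. \tag{A2}
$$

Let $\nu=\operatorname{tr}G_-/\operatorname{tr}G\le3\beta/(rk^3)$. Then $h-\varrho=\nu\varrho-G_-/\operatorname{tr}G$, so $\|h-\varrho\|_1\le2\nu$. Since $\|\varrho\|_F\ge N^{-1/2}\ge(Mrk)^{-1/2}$, each of the two terms has Frobenius norm at most $3\sqrt{\beta/(rk^5)}\,\|\varrho\|_F$. This proves (a).

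### 3. A test operator

For $p,q\in V$, let $\mathcal C(p,q)$ be the family of edge sets whose odd-degree vertices are exactly $p$ and $q$. For $p=q$, we require that there be no odd-degree vertices. The family has $2^r$ members, and any two differ by a union of cycles $\Gamma_i$.

Let $\theta(d)=\min\{1,\max\{0,2-4d/k\}\}$. Define real symmetric operators $W$ and $Y$, block diagonal in the sectors, by
$$
W_{xy}(p,q)=\sum_{E\in\mathcal C(p,q)}s(E),\qquad
Y_{xy}(p,q)=\sum_{E\in\mathcal C(p,q)}\theta(|E|)\,s(E).
$$

*The operator $W$ is PSD.* If some $s(\Gamma_i)=-1$, then the involution $E\mapsto E\triangle\Gamma_i$ shows that $W_{xy}=0$. Otherwise $W_{xy}=2^rvv^\top$, where $v_p$ is the sign of any path from $o$ to $p$.

*Bounds on $Y$.* Two distinct members of $\mathcal C(p,q)$ have total size at least $k$. So at most one of them has $\theta(|E|)\ne0$, and $|Y_{xy}(p,q)|\le1$. It follows that
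$$
\|Y\|\le rk,\qquad\|Y\|_F\le\sqrt M\,rk. \tag{A3}
$$

Moreover, $Y_{xy}(p,p)=1$ and $Y_{xy}(e^+,e^-)=s_e$. These give $\operatorname{tr}(\nabla^\dagger\nabla Y_{xy})=0$, and hence $\operatorname{tr}(GY)=-M\delta$. By (A1) and (A3), $|\operatorname{tr}(G_-Y)|\le3M\beta\delta$. Since $\beta\le1/6$,
$$
\operatorname{tr}(G_+Y)\le-\frac{M\delta}{2},\qquad\operatorname{tr}(\varrho Y)\le-\frac1{4k^2}. \tag{A4}
$$

To bound the second moment, note that
$$
(\nabla Y_{xy})(e,q)=\sum_{E\in\mathcal C(e^+,q)}s(E)\big[\theta(|E|)-\theta(|E\triangle\{e\}|)\big].
$$
At most two terms are nonzero, and each has modulus at most $4/k$. Thus $\|\nabla Y_{xy}\|_F^2\le64r^2$. In every sector, $(G_{xy})_+\preceq\nabla^\dagger\nabla+(G_{xy})_-$. Equations (A1)–(A3) now give
$$
\operatorname{tr}(\varrho Y^2)\le\frac{64r^2+3\beta r^2}{rk}\le\frac{65r}{k}. \tag{A5}
$$

### 4. The difference $W-Y$ is nearly orthogonal to product operators

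We claim that for all operators $P$ on $\mathcal H_A$ and $Q$ on $\mathcal H_B$,
$$
\big|\operatorname{tr}[(W-Y)(P\otimes Q)]\big|\le\omega\sqrt M\,\|P\|_F\|Q\|_F,\qquad\omega=(rk)^2\,2^{r-k/16}. \tag{A6}
$$

The operator $W-Y$ is a combination, with coefficients in $[0,1]$, of at most $(rk)^22^r$ operators
$$
O_{p,q,E}=\sum_{x,y}s(E)\,|p;x,y\rangle\langle q;x,y|,\qquad E\in\mathcal C(p,q),\quad|E|>k/4 .
$$

Let $\kappa$ be the number of columns that $E$ meets. If $E$ contains a cycle, then $\kappa=k$. Otherwise $E$ is a simple path, and it uses edges from at most two of the cycles. Edges of one cycle have distinct columns, so $\kappa\ge|E|/2$. In both cases $\kappa\ge k/8$.

Now $\operatorname{tr}[O_{p,q,E}(P\otimes Q)]=\sum_{x,y}s(E)f(x)g(y)$, where
$$
f(x)=\langle q,x|P|p,x\rangle,\qquad g(y)=\langle y|R^{-j(q)}QR^{j(p)}|y\rangle .
$$
These satisfy $\|f\|_2\le\|P\|_F$ and $\|g\|_2\le\|Q\|_F$.

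As a function of $(x,y)$, the sign is $s(E)=(-1)^{\sum_jy_j\xi_j(x)}$. Here $j$ runs over the $\kappa$ columns met by $E$, and the $\xi_j$ are parities of disjoint nonempty sets of bits of $x$. Up to permutations of rows and columns, this sign matrix is a $2^\kappa\times2^\kappa$ Hadamard matrix tensored with an all-ones matrix. Its spectral norm is $\sqrt M\,2^{-\kappa/2}\le\sqrt M\,2^{-k/16}$. Summing over $(p,q,E)$ proves (A6).

For $\chi\le2^{k/64}$, the assumptions $r\le k/64$ and $k\ge2^{12}$ give
$$
\chi\omega\le k^42^{-k/32}\le\frac1{8k^3}. \tag{A7}
$$

### 5. Proof of (b)

The set of admissible $\sigma$ is closed under nonnegative scaling, so we may compare with $G_+$ in place of $\varrho$. Compressing $\sigma$ to $\mathcal H_A\otimes\mathcal H_B$ preserves positivity and the rank bound, and does not increase the distance. Replacing $\sigma$ by its nonnegative multiple closest to $G_+$, we may also assume $\|\sigma\|_F\le\|G_+\|_F$.

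The operator Schmidt coefficients of $\sigma$ sum to at most $\sqrt\chi\|\sigma\|_F$. Since $\operatorname{tr}(\sigma W)\ge0$, Eqs. (A2), (A6) and (A7) give
$$
\operatorname{tr}(\sigma Y)\ge-\sqrt\chi\,\sqrt{7Mrk}\;\omega\sqrt M\ge-M\delta/4 .
$$
By (A4), $\operatorname{tr}[(\sigma-G_+)Y]\ge M\delta/4$. By (A3), $\|\sigma-G_+\|_F\ge\sqrt M/(4k^2)$. Dividing the square of this bound by $\|G_+\|_F^2\le7Mrk$ proves (b).

### 6. Proof of (c)

Let $b^2=2-2\mathcal F(\varrho,\sigma)$. By Lemma 2, there are matrices $X$ and $X_0$ with $XX^\dagger=\sigma$, $X_0X_0^\dagger=\varrho$ and $\|X-X_0\|_F=b$. Multiply $X$ on the left by the projector onto $\mathcal H_A\otimes\mathcal H_B$, and keep the name $X$. This projector acts only on $A$, so it increases neither the distance to $X_0$ nor the Schmidt rank of $XX^\dagger$.

We first remove the large eigenvalues of the two marginals. Let $\Pi_A$ project onto the eigenvalues of $\operatorname{tr}_B(XX^\dagger)$ that exceed $16r/N_A$. By (A2), $\operatorname{tr}_B\varrho\preceq(4r/N_A)I$. Therefore
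$$
\|\Pi_AX_0\|_F\le\tfrac12\|\Pi_AX\|_F,\qquad\|\Pi_AX\|_F\le b+\|\Pi_AX_0\|_F,
$$
and so $\|\Pi_AX\|_F\le2b$. Define $\Pi_B$ in the same way, and put
$$
X'=\big[(I-\Pi_A)\otimes(I-\Pi_B)\big]X,\qquad\sigma'=X'X'^\dagger .
$$
Then $\|X'-X_0\|_F\le5b$. The operator $\sigma'$ has Schmidt rank at most $\chi$, and its marginals have spectral norms at most $16r/N_A$ and $16r/N_B$.

For $\|P\|_F=\|Q\|_F=1$, the Cauchy–Schwarz inequality gives
$$
|\operatorname{tr}[\sigma'(P\otimes Q)^\dagger]|\le\|(P\otimes I)X'\|_F\,\|(I\otimes Q^\dagger)X'\|_F\le16r/\sqrt N .
$$
Every operator Schmidt coefficient of $\sigma'$ is therefore at most $16r/\sqrt M$. Since $\operatorname{tr}(\sigma'W)\ge0$, Eqs. (A6) and (A7) give
$$
\operatorname{tr}(\sigma'Y)\ge-16r\chi\omega\ge-\frac1{8k^2}.
$$

Write $\Delta=X'-X_0$. Using (A3)–(A5),
$$
\frac1{8k^2}\le\operatorname{tr}[(\sigma'-\varrho)Y]
=2\operatorname{Re}\operatorname{tr}(\Delta^\dagger YX_0)+\operatorname{tr}(\Delta^\dagger Y\Delta)
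\le10b\sqrt{\frac{65r}{k}}+25b^2rk .
$$
If $b^2\le10^{-6}/(rk^3)$, the right-hand side is less than $0.09/k^2$, a contradiction. This proves (c). ∎

## Appendix B: Proofs of Theorems 1–3

We first show that the single-block bounds multiply, even when the approximation correlates different blocks.

**Lemma 1.** *Suppose that every PSD operator $\tau$ on one block, with Schmidt rank at most $\chi$ across $A|B$, satisfies*
$$
\operatorname{tr}(\varrho\tau)\le g\|\varrho\|_F\|\tau\|_F,
$$
*and also $\mathcal F(\varrho,\tau)\le f$ if $\operatorname{tr}\tau=1$. Then every $\sigma\succeq0$ on $T$ consecutive blocks with $\operatorname{bd}(\sigma)\le\chi$ satisfies*
$$
\operatorname{tr}(\varrho^{\otimes T}\sigma)\le g^T\|\varrho\|_F^T\|\sigma\|_F,
$$
*and also $\mathcal F(\varrho^{\otimes T},\sigma)\le f^T$ if $\operatorname{tr}\sigma=1$.*

*Proof.* We use induction on $T$.

For the fidelity, the first marginal $\sigma_1$ has Schmidt rank at most $\chi$. By Lemma 2, some measurement on the first block has outcome distributions $p_z$ and $q_z$, under $\varrho$ and $\sigma_1$, with $\sum_z\sqrt{p_zq_z}\le f$. The conditional states $\sigma_z$ of the other blocks have bond dimension at most $\chi$, because the first block lies to the left of all their cuts. Monotonicity of fidelity gives
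$$
\mathcal F(\varrho^{\otimes T},\sigma)\le\sum_z\sqrt{p_zq_z}\,\mathcal F(\varrho^{\otimes(T-1)},\sigma_z)\le f^T .
$$

For the overlap, put $u=\varrho/\|\varrho\|_F$ and
$$
\sigma'=\operatorname{tr}_1[(u\otimes I)\sigma],\qquad\sigma''=\operatorname{tr}_{2,\dots,T}[(I\otimes\sigma')\sigma].
$$
Both operators are PSD and have bond dimension at most $\chi$. Also $\|\sigma''\|_F\le\|\sigma'\|_F\|\sigma\|_F$. Hence
$$
\|\sigma'\|_F^2=\operatorname{tr}(u\sigma'')\le g\|\sigma'\|_F\|\sigma\|_F,
$$
so $\|\sigma'\|_F\le g\|\sigma\|_F$. Apply the induction hypothesis to $\sigma'$. ∎

By Proposition 1, for $\chi\le2^{k/64}$ we may take
$$
f=1-\frac{10^{-7}}{rk^3},\qquad g^2=1-\frac1{112\,rk^5}.
$$
The value of $g$ follows by applying part (b) to the multiple of $\tau$ closest to $\varrho$.

In all three proofs we take $H=h^{\otimes T}$ and $\rho^\star=\varrho^{\otimes T}$, with any unused qubits in the state $|0\rangle$. Then $H$ has unit trace and $\operatorname{bd}(H)\le22$. The unused qubits can be ignored: we trace them out in fidelity bounds and project them onto $|0\rangle$ in Frobenius bounds.

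For either the trace norm or the Frobenius norm, expanding the tensor power shows that
$$
\frac{\|H-\rho^\star\|_*}{\|\rho^\star\|_*}\le\Big(1+\frac{\|h-\varrho\|_*}{\|\varrho\|_*}\Big)^T-1 . \tag{B1}
$$
Below, we choose $C_0$ sufficiently large, then $c_1$ sufficiently small, and finally $c$ sufficiently small.

*Proof of Theorem 1.* Take
$$
r=\lceil C_0\ell\rceil,\qquad k=\lfloor c_1(n/\ell^3)^{1/4}\rfloor,\qquad T=\lceil10^7\ell rk^3\rceil .
$$
The assumption $\ell\le cn^{1/7}$ gives $64\le r\le k/64$, and the choice of $c_1$ gives $3rkT\le n$. Proposition 1(a) and Eq. (B1) yield
$$
\|H-\rho^\star\|_1\le\exp(12\cdot10^7\ell\beta)-1\le\epsilon .
$$
For $\sigma\in\mathbb X_\chi$ with $\chi\le2^{k/64}$, Lemma 1 gives $\mathcal F(\rho^\star,\sigma)\le f^T\le e^{-\ell}=\epsilon$. The trace-distance bound follows from Lemma 2. ∎

*Proof of Theorem 2.* Take
$$
r=\lceil C_0\ell\rceil,\qquad k=\lfloor c_1(n/\ell^3)^{1/6}\rfloor,\qquad T=\lceil224\,\ell rk^5\rceil .
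$$
Again $64\le r\le k/64$ and $3rkT\le n$. Here $\sqrt\beta\le\epsilon/(12n)$, so (B1) is at most $(1+6\sqrt\beta)^n-1\le\epsilon$ in both norms.

Let $\sigma\succeq0$ have $\operatorname{bd}(\sigma)\le2^{k/64}$. By Lemma 1, the cosine of the angle between $\sigma$ and $\rho^\star$ is at most $g^T\le e^{-\ell}\le\epsilon$. Therefore
$$
\|\sigma-\rho^\star\|_F\ge\sqrt{1-\epsilon^2}\,\|\rho^\star\|_F\ge(1-\epsilon)\|\rho^\star\|_F. \qquad∎
$$

*Proof of Theorem 3.* Take $T=1$, $r=\lceil C_0\ln(2\alpha)\rceil$ and $k=\lfloor n/(3r)\rfloor$. The assumption on $\alpha$ gives $64\le r\le k/64$. Since $\rho^\star$ is a state, $\|\mathcal P_{\rm simplex}(H)-H\|_F\le\|h-\varrho\|_F$.

If $\sigma\succeq0$ and $\operatorname{bd}(\sigma)\le2^{k/64}$, then Proposition 1(a), (b) and the triangle inequality give
$$
\frac{\|\sigma-H\|_F}{\|h-\varrho\|_F}\ge\frac1{6\sqrt{112\beta}}-1>\sqrt\alpha .
$$
So no such $\sigma$ satisfies the hypothesis of the theorem. ∎

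## Appendix C: Proof of Theorem 4

The assumption implies $\operatorname{tr}H_-\le\epsilon$ and $\big|\|H\|_1-1\big|\le\epsilon$. Consequently the state $|H|/\|H\|_1$ is within $4\epsilon$ of $\rho^\star$ in trace norm. We may therefore rescale so that $\|H\|_1=1$, and it suffices to approximate $|H|$ within $\zeta$.

Put $\Phi(H)=\operatorname{sgn}(H)|H|^{1/2}$. Then $\Phi(H)\Phi(H)^\dagger=|H|$ and $\|\Phi(H)\|_F=1$. Steps 1–3 prove the following claim.

**Claim.** *For every cut and every $\eta\in(0,1]$, the operator $\Phi(H)$ is within $O(\sqrt\eta)$ in Frobenius norm of an operator of Schmidt rank at most $\chi_0$ across that cut, where*
$$
\ln\chi_0=O\big(D^2\eta^{-1}\ln^2(2nD/\eta)\big).
$$

### 1. A dominating product operator

The Hermitian left factors of $H$ span a real space of dimension at most $D$. By Lemma 4, this space has a basis $A_j$ with $\|A_j\|_1=1$, whose coordinate functionals are given by Hermitian operators $U_j$ with $\|U_j\|\le1$. Thus
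$$
H=\sum_jA_j\otimes B_j,\qquad B_j=\operatorname{tr}_{\rm left}[(U_j\otimes I)H],\qquad\|B_j\|_1\le1 .
$$

Add the maximally mixed state to $D^{-1}\sum_j|A_j|$, and round each eigenvalue up to a power of $2$. Call the result $S_A$. Define $S_B$ likewise, and put $S=S_A\otimes S_B$. Since $\pm A_j\otimes B_j\preceq|A_j|\otimes|B_j|$,
$$
\pm H\preceq D^2S,\qquad\operatorname{tr}S\le16,\qquad2^{-n}I\preceq S\preceq4I .
$$
Moreover, $S_A$ has at most $n+1$ distinct eigenvalues.

### 2. Regularization

Add one auxiliary qubit on the right side of the cut, with Pauli operators $\mathsf X$ and $\mathsf Z$, and set
$$
\widetilde H=H\otimes\mathsf Z+\eta S\otimes\mathsf X .
$$
By Lemma 3, $\|\Phi(\widetilde H)-\Phi(H)\otimes\mathsf Z\|_F=O(\sqrt\eta)$. It suffices to approximate $\Phi(\widetilde H)$ and then take the $|0\rangle\langle0|$ block of the auxiliary qubit.

For $t>0$, put $R_t=(S+t)^{-1/2}$, $S_t=S(S+t)^{-1}$ and
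$$
K_t=R_t(\widetilde H+it)R_t=R_tHR_t\otimes\mathsf Z+\eta S_t\otimes\mathsf X+i(I-S_t)\otimes I .
$$
Then $\|K_t\|\le2D^2$. For a unit vector $v$,
$$
\operatorname{Im}\langle v|K_t|v\rangle=1-\langle v|S_t|v\rangle,\qquad
\operatorname{Re}\langle v|(I\otimes\mathsf X)K_t|v\rangle=\eta\langle v|S_t|v\rangle .
$$
One of these two numbers is at least $\eta/2$. Hence all singular values of $K_t$ lie in $[\eta/2,\,2D^2]$.

By Lemma 5, there is a polynomial $p$ of degree less than $L$, independent of $t$, such that
$$
\|K_t^{-1}-p(K_t^\dagger K_t)K_t^\dagger\|\le\gamma:=\frac4\eta\,e^{-L\eta/(2D^2)}. \tag{C1}
$$

### 3. Approximation across one cut

The scalar identity $\int_0^\infty xt^{1/2}(x^2+t^2)^{-1}dt=\frac{\pi}{\sqrt2}\operatorname{sgn}(x)|x|^{1/2}$ gives
$$
\Phi(\widetilde H)=\frac{\sqrt2}{\pi}\int_0^\infty\widetilde HR_t\,\frac{(K_t^{-1})^\dagger-K_t^{-1}}{2i}\,R_t\,\frac{dt}{\sqrt t}.
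$$
Replace $K_t^{-1}$ by the approximation in (C1).

We have $\widetilde H=S^{1/2}\widetilde GS^{1/2}$ with $\|\widetilde G\|\le2D^2$. Therefore
$$
\|\widetilde HR_t\|_F=O(D^2)\min\{1,t^{-1/2}\},\qquad\|R_t\|\le(2^{-n}+t)^{-1/2}.
$$
The Frobenius error of the replacement is at most
$$
O(D^2\gamma)\int_0^\infty\frac{\min\{1,t^{-1/2}\}}{\sqrt{t(2^{-n}+t)}}\,dt=O(nD^2\gamma).
$$
This is $O(\sqrt\eta)$ for some $L=O(D^2\eta^{-1}\ln(2nD/\eta))$.

The new integrand is a linear combination of products of at most $2L$ copies of $\widetilde H$, separated by functions of $S$. Its left tensor factors therefore lie in the span of words of length $4L+1$ in the $A_j$ and the spectral projectors of $S_A$. Shorter words are included, because those projectors sum to the identity. This span does not depend on $t$ and has dimension at most $(D+n+1)^{4L+1}$. The integral obeys the same rank bound, which proves the claim.

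### 4. Approximation across all cuts

Let $w=\lceil D\sqrt n/\zeta\rceil$. If $w\ge n$, take $F=\Phi(H)$, whose bond dimension is at most $2^n\le2^w$.

Otherwise set $\eta=c_1\zeta^2w/n$, and group the sites into consecutive intervals of length $w$, the last of which may be shorter. Apply Lemma 6 to $\Phi(H)$ at the cuts between intervals. This gives an operator $X$ of rank at most $\chi_0$ across those cuts, with
$$
\|X-\Phi(H)\|_F^2\le O(n\eta/w)\le\zeta^2/16 .
$$
Moving a cut by one site changes the rank by a factor of at most $4$, so $\operatorname{bd}(X)\le4^w\chi_0$. Since $D^2/\eta=O(D\sqrt n/\zeta)$, this is the stated bound. Finally, $F=X/\|X\|_F$ satisfies
$$
\big\|FF^\dagger-|H|\big\|_1\le2\|F-\Phi(H)\|_F\le4\|X-\Phi(H)\|_F\le\zeta .
$$

### 5. Diagonal inputs

View $H$ as a real function on $\{0,1\}^n$. Let $V_t$ be the span of the functions $H(z_1,\dots,z_t,\cdot)$, so that $\dim V_t\le D$. Choose a $(\zeta/n)$-net of the unit $\ell_1$-sphere of $V_t$ with at most $(3n/\zeta)^D$ points.

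Define a hidden Markov chain that starts at $H$. From a state $u\in V_t$, it emits the bit $z$ with probability $\|u(z,\cdot)\|_1$. It then moves to the net point of $V_{t+1}$ nearest to $u(z,\cdot)/\|u(z,\cdot)\|_1$.

By backward induction on $t$, the output distribution from $u$ is within $(n-t)\zeta/n$ of $|u|$ in $\ell_1$. The output of the whole chain is thus a diagonal state within $\zeta$ of $|H|$. Its bond dimension is at most the size of the nets. ∎

## Appendix D: Auxiliary Materials

**Lemma 2** (Fidelity [17, 18]). *For states $\rho$ and $\sigma$, the following hold.*

- *Fidelity does not decrease under quantum channels, and $\frac12\|\rho-\sigma\|_1\ge1-\mathcal F(\rho,\sigma)$.*
- *There are square matrices $X_0,X$ with $X_0X_0^\dagger=\rho$, $XX^\dagger=\sigma$ and $\|X-X_0\|_F^2=2-2\mathcal F(\rho,\sigma)$.*
- *Some measurement has outcome distributions $p_z,q_z$ with $\sum_z\sqrt{p_zq_z}=\mathcal F(\rho,\sigma)$.*

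**Lemma 3** (Mazur map [16]). *For Hermitian matrices $X,X'$ of any size, $\|\Phi(X)-\Phi(X')\|_F\le C\|X-X'\|_1^{1/2}$.*

Ref. [16] states this on the trace-norm unit ball. The general case follows by homogeneity.

**Lemma 4** (Auerbach's lemma [19]). *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals extend with the same norm to any normed space containing it.*

**Lemma 5** (Chebyshev approximation [20]). *For $0<a<b$ and $L\ge1$, some real polynomial $p$ of degree less than $L$ satisfies $|1-yp(y)|\le2e^{-2L\sqrt{a/b}}$ for all $y\in[a,b]$.*

**Lemma 6** (TT-SVD [5]). *Suppose that, for each cut $j$, a tensor is within Frobenius distance $\epsilon_j$ of a tensor of rank at most $\chi$ across that cut. Then it is within $(\sum_j\epsilon_j^2)^{1/2}$ of a tensor of rank at most $\chi$ across all cuts.*
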